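# Sharp Bounds for Training Multiclass Kernel-based Vector Machines by Machines with Fewer Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many machines with fewer classes must be trained, on the same kernel, in order to solve Crammer and Singer's $m$-class model. The labels, costs, margins and convex loss of each subproblem may depend on all earlier solutions. For every fixed $m\ge3$, the deterministic worst-case number is determined up to a constant factor. An exact solver for $m-1$ classes turns out to be worth no more than a matrix-vector product. In particular, three classes and $l$ normalized samples require $\Theta(l^{1/3})$ binary SVMs at fixed regularization and tolerance. The sharp dependence on $m$ is obtained for kernels of bounded norm. For solvers of finite accuracy, a nearly matching lower bound on the number of parallel rounds is proved, which also covers randomized methods.

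## 1 Introduction

Consider $l$ samples with labels $y_i\in\{1,\dots,m\}$ and a positive semidefinite kernel matrix $K$. A multiclass classifier can be assembled from binary support vector machines (SVMs), by one-against-all, one-against-one or output codes [3]. It can also be defined by one optimization problem, as in the models of Weston and Watkins [20] and Crammer and Singer [6]. The two approaches have been compared in accuracy, both experimentally [10, 18] and theoretically [7].

Niu and Yuan [17] survey both approaches and train Crammer and Singer's model by parallel decomposition. Each of their subproblems has few samples and all the classes. We consider the opposite decomposition, with all the samples and few classes. Can the single model be solved by a short sequence of well-chosen binary SVMs? If so, any good binary package would serve as a multiclass package. Alber et al. [2] decompose the Weston–Watkins model over pairs of classes, and name Crammer and Singer's model as future work. We know of no earlier lower bound on the number of such subproblems.

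The closest results concern matrix-vector products. Lower bounds for quadratic minimization go back to Nemirovski and Yudin [16] and now cover randomized methods; see [19]. For binary separation with margin $\gamma$, Kornowski and Shamir [12] proved that deterministic methods need $\tilde\Omega(\gamma^{-2/3})$ products. Karmarkar, O'Carroll and Sidford [11] matched this up to logarithms. These bounds do not apply to our question, because one linear solve or one binary SVM disposes of their hard instances.

We show that the multiclass model stays hard when such solvers are available. Let $\beta$ be the regularization parameter and $\epsilon$ the tolerance, and suppose $K_{ii}\le1$ and $\|K\|_2\le L$. For fixed $m\ge3$, a deterministic method needs

$$\Theta\Big(\min\Big\{l,\ \sqrt{L/(\beta\epsilon)},\ \big(l/(\beta\epsilon)\big)^{1/3}\Big\}\Big)$$

subproblems in the worst case. This holds whether they are mere products or exactly trained machines with $m-1$ classes. With $m$ classes, one subproblem suffices.

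Our kernels are chains of orthogonal vectors, as in [12, 16]. An exact solver reaches the end of any chain in one call, so the usual argument fails. The new idea is that the answer of a smaller machine has rank at most $m-2$. It therefore misses a direction in the space of classes, and the chain can be continued in that direction.

Section 2 defines the framework and proves the lower bound. Section 3 gives the matching upper bound. Section 4 treats parallel and randomized methods, and Section 5 concludes.

## 2 Decomposition over Classes

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $X_i$ for row $i$ of a matrix $X$. Crammer and Singer's dual problem is

$$\min_{\alpha\in\Omega} f_K(\alpha)=\tfrac12\langle\alpha,K\alpha\rangle-\beta s(\alpha),\qquad s(\alpha)=\sum_i\alpha_{i,y_i},\tag{2.1}$$

where $\Omega=\{\alpha\in\mathbb R^{l\times m}:\alpha_i^T\bar1=0,\ \alpha_i\le e_{y_i}\ \forall i\}$. Note that $\|\alpha\|^2\le2l$ on $\Omega$.

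A point $\alpha\in\Omega$ is an *$\epsilon$-solution* if $f_K(\alpha)-f_K^*\le\epsilon\beta l$. By convexity, the stopping test $\|\ell(\alpha)\|_\infty\le\beta\epsilon$ of [17] guarantees this. Let $\mathcal K(L)$ be the set of positive semidefinite matrices with $K_{ii}\le1$ and $\|K\|_2\le L$. Throughout,

$$m\ge3,\qquad 0<\epsilon\le1/32,\qquad 0<m^3\beta\le L\le l .$$

The choice $L=l$ imposes nothing beyond $K_{ii}\le1$.

### 2.1 The Basic Reduction Framework

A *call of width $p$* is a closed proper convex function $h$ on $\mathbb R^{l\times p}$ such that

$$\min_A\ \tfrac12\langle A,KA\rangle+h(A)\tag{2.2}$$

is attained for every positive semidefinite $K$. Its *answer* is the minimizer $A$ of least norm, together with $KA$.

A *reduction* knows the labels and parameters, and learns about $K$ only through adaptively chosen calls. It must output an $\epsilon$-solution for all labels and all $K\in\mathcal K(L)$. Its own time and memory are unlimited. The framework includes the following subproblems.

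- A binary SVM with labels $z_i=\pm1$, costs $C_i\ge0$ and margins $b_i$ has width one. Take $h(A)=-\sum b_iz_iA_i$ on the box $0\le z_iA_i\le C_i$, and add the constraint $\sum A_i=0$ for a bias.
- Kernel ridge regression and binary logistic regression have width one. So does the product $Kv$, with $h$ the indicator of $\{v\}$.
- Any problem of type (2.1) with $q$ classes has width $q-1$, since its rows sum to zero. So does minimizing (2.1) over the variables of $q$ classes, given the current gradient.

Thus (2.1) is itself one call of width $m-1$, and we study $p\le m-2$. Constructions that form a new kernel on sample–class pairs, such as [9], lie outside the framework.

**Lemma 2.1.** *Let $A$ answer a call for $K$. If $K'-K\succeq0$ and $(K'-K)A=0$, then the call has the same answer for $K'$.*

*Proof.* The objective in (2.2) decreases nowhere and is unchanged at $A$. So the minimizers for $K'$ form a subset of those for $K$, and this subset contains $A$. Also $K'A=KA$. □

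### 2.2 A Family of Kernel Matrices

Let $\mathcal G$ consist either of all ordered pairs of distinct classes (the *complete case*) or of the pairs $(j,j\pm1)$ modulo $m$ (the *cyclic case*). Suppose $N=\lfloor l/|\mathcal G|\rfloor\ge1$, and put $l'=N|\mathcal G|\ge l/2$. Each $g=(y,r)\in\mathcal G$ owns a group of $N$ samples with label $y$. The other $l-l'$ samples have label 1 and zero rows in all the matrices constructed below.

Let $D\in\mathbb R^{\mathcal G\times m}$ have rows $d_g=e_y-e_r$. Let $Q$ be the orthogonal projector onto $\ker D^T$, and let $\Pi=I-\bar1\bar1^T/m$.

A *port of cost $\nu$* consists of an orthogonal projector $P$ on $\mathbb R^{\mathcal G}$ and a matrix $Y\in\mathbb R^{\mathcal G\times m}$ such that

$$PQ=0,\qquad (P+Q)Y=Y,\qquad \langle Y_g,d_g\rangle=1\ \ \forall g,\qquad \|Y\|^2\le\nu|\mathcal G|.$$

Fix $T\ge1$ and ports $(P_t,Y_t)$ of cost $\nu$ for $0\le t\le T$.

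A *frame* is a sequence $U_0,\dots,U_T\in\mathbb R^{l\times\mathcal G}$ with $U_t^TU_{t'}=\delta_{t,t'}I$. Column $g$ of each $U_t$ is supported on group $g$, where its entries are written $u_t(i)$, and $u_0(i)=N^{-1/2}$. For $\Gamma\ge1$, the frame is *$\Gamma$-flat* if every sample $i$ of every group $g$ satisfies $u_t(i)^2\le\Gamma/N$ for all $t$, and

$$\Big\|\sum_{t=1}^Tu_t(i)c_t\Big\|^2\le\frac\Gamma N\sum_{t=1}^T\|c_t\|^2\quad\text{both for }c_t=1\text{ and for }c_t=Y_{t,g}-Y_{t-1,g}.\tag{2.3}$$

Put $\rho=(\Gamma T)^{-1/2}$, $V_0=\rho U_0$, and $V_t=U_t$ for $t\ge1$. Let $E\in\mathbb R^{l\times m}$ have row $e_{y_i}$ for each grouped sample. For $\Lambda>0$ and $0\le b\le T$, define

$$
\begin{aligned}
K^\circ&=\tfrac{4\beta}N\,E(D^TD)^+E^T,\\
K_b&=K^\circ+\Lambda\sum_{t=0}^bU_tQU_t^T+\Lambda\sum_{t=0}^{b-1}(V_t-V_{t+1})P_t(V_t-V_{t+1})^T,\\
\bar K_b&=K_b+\Lambda V_bP_bV_b^T .
\end{aligned}
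$$

Since $P_t\preceq I-Q$, every frame satisfies

$$0\preceq K_b-K^\circ\preceq\bar K_b-K^\circ\preceq4\Lambda\sum_{t=0}^bU_tU_t^T.\tag{2.4}$$

The next lemma shows that the last term of the chain changes the optimal value.

**Lemma 2.2.** *Suppose the frame is $\Gamma$-flat and*

$$6400\,\nu\Gamma^2T^2\beta\epsilon\le\Lambda\le\min\{L/8,\ N/(16\Gamma T)\}.\tag{2.5}$$

*Then $K_T,\bar K_T\in\mathcal K(L)$ and $f^*_{\bar K_T}-f^*_{K_T}\ge2\epsilon\beta l$. Every $\epsilon$-solution $\alpha$ for $K_T$ satisfies $\Lambda\|U_T^T\alpha\|^2\ge2\epsilon\beta l$.*

*Proof.* We have $E^TE=(l'/m)I$. The least positive eigenvalue of $D^TD$ is $2m$ in the complete case and $8\sin^2(\pi/m)\ge32/m^2$ in the cyclic case. In both cases $\|K^\circ\|_2\le\beta m^2/4\le L/(4m)$, and $K^\circ_{ii}\le m\|K^\circ\|_2/l'\le1/2$. By (2.4) and (2.5), the remaining terms have norm at most $L/2$ and diagonal at most $4\Lambda\Gamma(T+1)/N\le1/2$. This proves membership in $\mathcal K(L)$.

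The ungrouped samples add the same constant to both optimal values, so we omit them when comparing these values.

First we bound $f^*_{K_T}$ from above. Let

$$\bar\alpha=\tfrac{\sqrt N}2\Big(U_0+\rho\sum_{t=1}^TU_t\Big)D .$$

By (2.3), each row in group $g$ is $d_g$ times a number in $[0,1]$, so $\bar\alpha\in\Omega$. Since $QD=0$ and $V_t^T\bar\alpha$ does not depend on $t$, we have $K_T\bar\alpha=K^\circ\bar\alpha$. Pairing each $g=(y,r)$ with $\bar g=(r,y)$ gives $E^T\bar\alpha=\frac N4D^TD$. Hence $K^\circ\bar\alpha=\beta E\Pi$, and $\langle\alpha,K^\circ\bar\alpha\rangle=\beta s(\alpha)$ on $\Omega$. Using $s(\bar\alpha)=l'/2$ and the Cauchy–Schwarz inequality, we get

$$f_{K_T}(\bar\alpha)=-\beta l'/4,\qquad\langle\alpha,K^\circ\alpha\rangle\ge2\beta s(\alpha)^2/l'\quad\forall\alpha\in\Omega.\tag{2.6}$$

Now we bound $f^*_{\bar K_T}$ from below, by constructing scores with margin one. Put

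$$a_g=\|Y_{0,g}\|+\Gamma\Big(T\sum_{t=1}^T\|Y_{t,g}-Y_{t-1,g}\|^2\Big)^{1/2}.$$

Let $M$ have rows $M_g=\sqrt2\max\{a_g,a_{\bar g}\}(e_y+e_r)$. Then $QM=M$, because $M_g=M_{\bar g}$. Also $\|M\|^2\le8\sum_g a_g^2\le72\nu\Gamma^2T^2|\mathcal G|$. Define

$$S=\sqrt N\Big[U_0(Y_0+M)+\rho^{-1}\sum_{t=1}^TU_t(Y_t-Y_{t-1})\Big].$$

For $i$ in group $g=(y,r)$, (2.3) gives $S_i=M_g+x$ with $\|x\|\le a_g$, and the port conditions give $\langle x,d_g\rangle=1$. Therefore $S_{i,y}-S_{i,r}=1$, and $S_{i,r}\ge S_{i,c}$ for every other class $c$. For $\alpha\in\Omega$ it follows that

$$\langle S,\alpha\rangle=\sum_i\sum_{c\ne y_i}(-\alpha_{i,c})(S_{i,y_i}-S_{i,c})\ge s(\alpha)\ge0.$$

Summation by parts, with $V_{T+1}=0$ and $P_tY_t=(I-Q)Y_t$, gives

$$\frac S{\sqrt N}=U_0Q(Y_0+M)+\frac1\rho\sum_{t=1}^TU_tQ(Y_t-Y_{t-1})+\frac1\rho\sum_{t=0}^T(V_t-V_{t+1})P_tY_t .$$

By Cauchy–Schwarz, $\langle S,\alpha\rangle^2\le(N\omega/\Lambda)\langle\alpha,(\bar K_T-K^\circ)\alpha\rangle$, where

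$$\omega=\|Y_0+M\|^2+\Gamma T\Big(\sum_{t=1}^T\|Y_t-Y_{t-1}\|^2+\sum_{t=0}^T\|Y_t\|^2\Big)\le100\,\nu\Gamma^2T^2|\mathcal G|.$$

With (2.5) and (2.6), this yields $\langle\alpha,\bar K_T\alpha\rangle\ge2\beta(1+32\epsilon)s(\alpha)^2/l'$. Minimizing over the value of $s(\alpha)$ gives $f^*_{\bar K_T}\ge-\beta l'/(4+128\epsilon)$. Hence

$$f^*_{\bar K_T}-f^*_{K_T}\ge\frac{\beta l'}4\cdot\frac{32\epsilon}{1+32\epsilon}\ge2\epsilon\beta l .$$

The last assertion follows from $f_{\bar K_T}(\alpha)-f_{K_T}(\alpha)\le\frac\Lambda2\|U_T^T\alpha\|^2$. □

### 2.3 Lower Bound Proof

In this subsection $\mathcal G$ is complete, so $D^TD=2m\Pi$ and $I-Q=DD^T/(2m)$. We first show that every nonzero subspace of class directions carries a port.

**Lemma 2.3.** *Let $F\subset\mathbb R^m$ be a subspace of dimension $k\ge1$ orthogonal to $\bar1$, with orthogonal projector $\Pi_F$. Then $P=D\Pi_FD^T/(2m)$ belongs to a port of cost $3(m-1)/k$.*

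*Proof.* Let $\mathcal X$ be the space of symmetric $m\times m$ matrices with $X\bar1=0$ and $\operatorname{tr}X=0$. For $X\in\mathcal X$, let $Z(X)$ have rows $Xd_g-\frac12(d_g^TXd_g)d_g$. Row $g$ is orthogonal to $d_g$. The linear map

$$\mathcal T(X)=D^TZ(X)=2mX-\tfrac12\sum_g(d_g^TXd_g)d_gd_g^T$$

sends $\mathcal X$ into itself. Expanding $d_g^TXd_g=X_{yy}+X_{rr}-2X_{yr}$ gives $\sum_g(d_g^TXd_g)^2=2m\sum_yX_{yy}^2+4\|X\|^2$. Consequently

$$\|Z(X)\|^2=\langle X,\mathcal T(X)\rangle\ge(m-2)\|X\|^2\ge\tfrac m3\|X\|^2 ,$$

and $\mathcal T$ is invertible.

The matrix $B=m(\frac{m-1}k\Pi_F-\Pi)$ lies in $\mathcal X$. For $X=\mathcal T^{-1}(B)$ we obtain

$$\|Z(X)\|^2\le3\|B\|^2/m=3|\mathcal G|\big(\tfrac{m-1}k-1\big).$$

Take $Y=D/2+Z(X)$. Then $\langle Y_g,d_g\rangle=1$ and $\|Y\|^2=|\mathcal G|/2+\|Z(X)\|^2$. Finally, $D^TY$ is a multiple of $\Pi_F$, so $(I-Q)Y=PY$. □

Consider a deterministic reduction that makes $nT$ calls of width at most $p$, where $np\le m-2$. Algorithm 1 builds a kernel against it. Step 3 uses two devices from discrepancy theory: passing to a vertex of a section of the cube, and freezing dangerous coordinates [5, 13].

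**Algorithm 1** Kernel Construction

> **Step 0. Initialization.** Set $\Gamma=18$, $\Lambda=\min\{L/8,N/(16\Gamma T)\}$ and $t=0$.
>
> **Step 1. Subproblem Solution.** Answer the next $n$ calls using $K_t$. Let $A^{(t)}$ collect the columns of their minimizers.
>
> **Step 2. Port Selection.** Choose a subspace $F$ of dimension $m-1-np$ orthogonal to $\bar1$ and to the columns of $D^TU_t^TA^{(t)}$. Obtain $(P_t,Y_t)$ from Lemma 2.3.
>
> **Step 3. Frame Update.** In each group, and for both sequences in (2.3), put $R_t(i)=\sum_{j=1}^tu_j(i)c_j$ and $\mu_t=\frac1N\sum_{j=1}^t\|c_j\|^2$. Call $i$ frozen if $\|R_t(i)\|^2>8\mu_t$ for either sequence. Choose a unit vector $u_{t+1}$ on the group, with $u_{t+1}(i)^2\le2/N$, that vanishes at frozen samples. It must be orthogonal to $u_0,\dots,u_t$ and to the columns of $A^{(0)},\dots,A^{(t)}$. If $t=T-1$, it must also be orthogonal to the columns of the reduction's output $\hat\alpha$.
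>
> **Step 4. Termination Test.** Set $t:=t+1$. If $t<T$, go to Step 1. Otherwise set $(P_T,Y_T)=(P_{T-1},Y_{T-1})$ and stop.

**Lemma 2.4.** *If $T\le N/(8m)$, then Step 3 can always be carried out, and the resulting frame is $18$-flat.*

*Proof.* By orthonormality, $\mu_t$ is the mean of $\|R_t(i)\|^2$ over the group. So each sequence freezes at most $N/8$ samples. The orthogonality requirements add at most $T+T(m-2)+m\le N/4$ linear equations. The vectors satisfying all the equations thus form a subspace of dimension at least $N/2$. A vertex of its intersection with $[-1,1]^N$ has at least $N/2$ entries equal to $\pm1$. Normalizing this vertex gives $u_{t+1}$.

We prove $\|R_t(i)\|\le\sqrt{18\mu_t}$ by induction from $R_0=0$. If $i$ is frozen, then $R_{t+1}(i)=R_t(i)$ and $\mu_{t+1}\ge\mu_t$. Otherwise

$$\|R_{t+1}(i)\|\le\sqrt{8\mu_t}+\sqrt{2/N}\,\|c_{t+1}\|\le\sqrt{18\mu_{t+1}}.$$

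The case $t=T$ is (2.3). □

**Theorem 2.5.** *There is an absolute constant $c>0$ with the following property. Let $1\le p\le m-2$ and $\eta=1-p/(m-1)$. In the worst case, every deterministic reduction with calls of width at most $p$ makes at least $mT/(6p)$ calls, where*

$$T=\Big\lfloor c\min\Big\{\frac l{m^3},\ \sqrt{\frac{\eta L}{\beta\epsilon}},\ \Big(\frac{\eta l}{m^2\beta\epsilon}\Big)^{1/3}\Big\}\Big\rfloor .$$

*Proof.* We may assume $T\ge1$. Let $n=\max\{1,\lfloor(m-1)/(2p)\rfloor\}$. Then $n\ge m/(6p)$ and $m-1-np\ge\eta(m-1)/2>0$, so the ports in Step 2 have cost $6/\eta$. Since $N\ge l/(2m^2)$, a small enough $c$ ensures both $T\le N/(8m)$ and (2.5).

Suppose $nT$ calls always suffice. Pad the reduction to exactly that many calls, and run Algorithm 1. Step 2 gives $P_tV_t^TA^{(t)}=0$, and Step 3 gives $U_j^TA^{(t)}=0$ for $j>t$. Hence $K_T-K_t$ and $\bar K_T-K_t$ are sums of positive semidefinite terms that annihilate $A^{(t)}$.

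By Lemma 2.1, all the answers given are the true answers for both $K_T$ and $\bar K_T$. The reduction therefore outputs $\hat\alpha$ on $K_T$. But $U_T^T\hat\alpha=0$, which contradicts Lemma 2.2. □

Since the two kernels give identical answers, the bound also holds for estimating the optimal value with error less than $\epsilon\beta l$. It holds for the Weston–Watkins model without bias too. The dual of that model has the same objective, and Lemma 2.2 uses only that $\bar\alpha$ is feasible, that rows sum to zero, and that $\alpha_{i,c}\le0$ for $c\ne y_i$.

## 3 Projected Gradient for the Upper Bound

Products with $K$ already attain the order in Theorem 2.5 for fixed $m$. To show this we combine two known ideas. One is the accelerated method of Beck and Teboulle [4]. The other, used in [11], is to learn part of the matrix whenever a step turns out to be too long.

**Algorithm 2** Accelerated Projected Gradient Method with a Kernel Model

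> **Step 0. Initialization.** Input $\tau>0$. Set $\hat K=0$, $z=\alpha^{(0)}=0$, $t_1=1$ and $k=1$.
>
> **Step 1. Trial Point.** Let $\alpha^+$ minimize $\phi(\alpha)+\frac\tau2\|\alpha-z\|^2$ over $\Omega$, where
> $$\phi(\alpha)=f_K(z)+\langle\nabla f_K(z),\alpha-z\rangle+\tfrac12\langle\alpha-z,\hat K(\alpha-z)\rangle .$$
>
> **Step 2. Model Update.** Write $R=K-\hat K$. If a column $v$ of $\alpha^+-z$ has $v^TRv>\tau\|v\|^2$, add $Rvv^TR/(v^TRv)$ to $\hat K$ and go to Step 1.
>
> **Step 3. Acceptance.** Set $\alpha^{(k)}=\alpha^+$, $t_{k+1}=\frac12(1+\sqrt{1+4t_k^2})$ and $z=\alpha^{(k)}+\frac{t_k-1}{t_{k+1}}(\alpha^{(k)}-\alpha^{(k-1)})$. Set $k:=k+1$ and go to Step 1.

**Theorem 3.1.** *For $1\le p\le m-2$, an $\epsilon$-solution can be found deterministically with*

$$O\Big(\frac1p\min\Big\{l,\ m\sqrt{\frac L{\beta\epsilon}},\ m\Big(\frac l{\beta\epsilon}\Big)^{1/3}\Big\}\Big)$$

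*calls of width at most $p$, each of which is a product with $K$.*

*Proof.* The first bound comes from reading all of $K$. For the others we use Algorithm 2, where each trial costs at most $2\lceil m/p\rceil$ calls.

Step 2 preserves $R\succeq0$ by Cauchy–Schwarz, and lowers $\operatorname{tr}R$ by $\|Rv\|^2/(v^TRv)>\tau$. So at most $l/\tau$ trials are rejected, and none is rejected if $\tau=L$.

We always have $\phi\le f_K$, and an accepted trial has $f_K(\alpha^+)\le\phi(\alpha^+)+\frac\tau2\|\alpha^+-z\|^2$. Strong convexity in Step 1 then gives

$$f_K(\alpha^+)\le f_K(\alpha)+\tfrac\tau2\|\alpha-z\|^2-\tfrac\tau2\|\alpha-\alpha^+\|^2\quad\forall\alpha\in\Omega .$$

This is the inequality of [4, Lemma 2.3], the only property of the step used in the proof of [4, Theorem 4.4]. That proof yields

$$f_K(\alpha^{(k)})-f_K^*\le2\tau\|\alpha^*\|^2/(k+1)^2\le4\tau l/(k+1)^2.$$

Thus $\lceil2\sqrt{\tau/(\beta\epsilon)}\rceil$ accepted trials suffice. Take $\tau=L$ or $\tau=(l^2\beta\epsilon)^{1/3}$. □

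Theorems 2.5 and 3.1 together answer our question.

**Corollary 3.2.** *For fixed $m\ge3$ and $1\le p\le m-2$, the optimal worst-case number of calls of a deterministic reduction is*

$$\Theta\big(\min\{l,\ \sqrt{L/(\beta\epsilon)},\ (l/(\beta\epsilon))^{1/3}\}\big),$$

*once this minimum exceeds a constant depending on $m$. If $p\le m/2$, $L/(\beta\epsilon)$ exceeds an absolute constant, and $l$ is large enough in terms of the other parameters, then the number is $\Theta\big(\frac mp\sqrt{L/(\beta\epsilon)}\big)$ with absolute constants.*

## 4 Parallel and Randomized Reductions

Binary subproblems are attractive because many can be solved at once. We now allow randomization and $N_P$ simultaneous calls per round, and we count rounds.

### 4.1 Inexact Subproblem Solution

In this section a call consists of $h$ and a radius $R$ such that $\|A\|\le R$ on the domain of $h$. A *$\delta$-accurate solver* may return any pair $(A,G)$ such that

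$$A\in\arg\min_B\{\langle G,B\rangle+h(B)\},\qquad\|G-KA\|\le\delta LR .$$

In other words, the optimality condition of (2.2) holds with a slightly wrong gradient. The error may change from call to call. We assume $0<\delta\le1/2$.

The kernel can no longer be adapted to the calls. We therefore use a random frame, in the spirit of [15], and a fixed periodic sequence of ports.

Let $\mathcal G$ be cyclic. For $X$ with rows indexed by $\mathcal G$, put $X^{[j]}=X_{(j,j+1)}-X_{(j+1,j)}$. Then $D^TX=0$ exactly when all the $X^{[j]}$ are equal. Let $P_t+Q$ be the orthogonal projector onto

$$\{x\in\mathbb R^{\mathcal G}:\ x^{[j]}\text{ is the same for all }j\not\equiv t \pmod m\}.$$

The $m-1$ vectors $d_{(j,j+1)}$ with $j\not\equiv t$ are independent, so some $v$ has inner product one with each of them. Set $Y_{t,(j,j+1)}=-Y_{t,(j+1,j)}=v$ for these $j$, and $Y_{t,g}=d_g/2$ on the two remaining groups. This is a port whose cost $\nu\ge1$ can be chosen to depend only on $m$.

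Independently in each group, let $u_1,\dots,u_T$ be a uniformly random orthonormal system orthogonal to $u_0$. We use the following concentration inequality [14, Theorem 5.17]. If $\varphi$ is a $\lambda$-Lipschitz function of independent Haar matrices in $SO(n)$, for their joint Frobenius norm, then

$$\Pr(\varphi\ge\mathbb E\varphi+\theta)\le\exp\big(-(n-2)\theta^2/(24\lambda^2)\big).\tag{4.1}$$

Given $U_0,\dots,U_a$, the later vectors of each group can be taken as columns of such a matrix, with $n=N-1-a$.

### 4.2 Lower Bound on the Number of Rounds

The next lemma says that a call advances only $O_m(\log(1/\delta))$ links along the chain.

**Lemma 4.1.** *There are constants $C_m,c>0$ with the following property. Let $w=m\lceil C_m\log(1/\delta)\rceil$, let $a\ge0$ be a multiple of $m$, and suppose $b=a+w<T$, $N\ge8T/\delta^2$ and $\Lambda=L/8$. Fix $U_0,\dots,U_a$ and a call of width $p\le m-2$. Its exact answer for $\bar K_b$ is a $\delta$-accurate answer for $K_T$, except with probability at most $\exp(C_mT\log(1/\delta)-cN\delta^4)$.*

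*Proof.* By scaling, assume $R=1$ and $\Lambda=1$, so that $L=8$. Put $\theta=\delta^2/4$, and let $A$ be the answer for $\bar K_b$. The main task is to show that $P_bU_b^TA$ is small.

*A comparison inequality.* Call a sequence $X=(X_a,\dots,X_b)$ in $\mathbb R^{\mathcal G\times p}$ admissible if $(P_t+Q)X_t=X_t$ for all $t$. Write $J=P_aX_a$ and $\Delta_t=X_t-X_{t-1}$, and define

$$\Psi(X)=V_aJ+\sum_{t=a+1}^bU_t\Delta_t,\qquad\mathcal N_r(X)=\sum_{t=r}^b\|P_tX_t\|^2+\sum_{t=r+1}^b\|Q\Delta_t\|^2 .$$

Since $(I-Q)\Delta_t=P_tX_t-P_{t-1}X_{t-1}$, we have

$$\sum_{t>r}\|\Delta_t\|^2\le4\mathcal N_r(X).\tag{4.2}$$

From now on, $X$ is the admissible sequence determined by

$$QX_a=0,\quad Q\Delta_t=QU_t^TA,\quad P_tX_t=P_t(V_t-V_{t+1})^TA\ \ (t<b),\quad P_bX_b=P_bU_b^TA .$$

Summation by parts gives $\Psi(X)=(\bar K_b-K_a)A$. Hence $\mathcal N_a(X)=\langle\Psi(X),A\rangle\le4$ by (2.4), and $\|(J,\Delta)\|^2\le20$. For any admissible $X'$, the same computation gives $\langle\Psi(X'),A\rangle\le\frac12(\mathcal N_a(X)+\mathcal N_a(X'))$.

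The function

$$H(G)=\min_B\{\langle G,B\rangle+\tfrac12\langle B,K_aB\rangle+h(B)\}$$

is concave and 1-Lipschitz. By the optimality condition for $A$, the minimum at $G=\Psi(X)$ is attained at $A$. Using $B=A$ also at $G=\Psi(X')$, we obtain

$$\mathcal N_a(X)-\mathcal N_a(X')\le2\big[H(\Psi(X))-H(\Psi(X'))\big].\tag{4.3}$$

*Averaging.* For deterministic $(J,\Delta)$, let $\bar H(J,\Delta)=\mathbb E\,H(V_aJ+\sum_t U_t\Delta_t)$. This function is also concave and 1-Lipschitz.

For one group $g$, stack the rows $\Delta_{t,g}$ into a $w\times p$ matrix. Multiplying it on the left by an orthogonal matrix leaves $\bar H$ unchanged. Every contraction is a convex combination of orthogonal matrices. Hence applying a contraction in each group cannot decrease $\bar H$.

The ball $\|(J,\Delta)\|\le5$ has a $\theta$-net of size at most $(15/\theta)^{4m^2T}$. At each point of the net, $H$ is 5-Lipschitz in the frame. By (4.1), outside an event whose probability has the stated form,

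$$\Big|H\Big(V_aJ+\sum_t U_t\Delta_t\Big)-\bar H(J,\Delta)\Big|\le3\theta\quad\text{on the whole ball.}\tag{4.4}$$

Assume (4.4) from now on.

*Use of the width.* Let $t_q=a+(q-1)m$ for $1\le q\le w/m$, and fix $q$. For $0\le j<m$, let $\gamma_j\in\mathbb R^p$ be the common value of $X_{t_q+j}^{[i]}$ over $i\not\equiv j$. Since $m\ge p+2$, these $m$ points are affinely dependent. So there are numbers $\lambda_j$ and an index $j_q$ with

$$\sum_j\lambda_j=0,\qquad\sum_j\lambda_j\gamma_j=0,\qquad\max_j|\lambda_j|=\lambda_{j_q}=1 .$$

The matrix $Z_q=\sum_j\lambda_jX_{t_q+j}$ then satisfies

$$Z_q^{[j_q]}=X_{t_q+j_q}^{[j_q]}-\gamma_{j_q}.\tag{4.5}$$

It is a combination of $\Delta_{t_q+1},\dots,\Delta_{t_q+m-1}$ whose coefficient vector has norm at most $m^{3/2}$. In particular, $\sum_q\|Z_q\|^2\le16m^3$.

*Choice of a period.* We use the determinant argument familiar from linear bandits [1]. View the $Z_q$ as vectors of length $2mp$, and put $\Sigma_q=\theta^2I+\sum_{q'>q}Z_{q'}Z_{q'}^T$. Then

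$$\prod_q(1+Z_q^T\Sigma_q^{-1}Z_q)=\det(\Sigma_0/\theta^2)\le(1+16m^3/\theta^2)^{2mp}.$$

If $C_m$ is large, some $q$ therefore has $Z_q^T\Sigma_q^{-1}Z_q\le1/(16m^3)$. With $v=\Sigma_q^{-1}Z_q$, we have

$$Z_q=\theta^2v+\sum_{q'>q}\langle Z_{q'},v\rangle Z_{q'},\qquad\theta^2\|v\|^2+\sum_{q'>q}\langle Z_{q'},v\rangle^2\le\frac1{16m^3}.$$

Put $r=t_q+j_q$. Expanding the later $Z_{q'}$ gives

$$Z_q=\xi+\sum_{t>r+1}\sigma_t\Delta_t,\qquad\|\xi\|\le\theta,\qquad\sum_t\sigma_t^2\le\tfrac1{16}.\tag{4.6}$$

*Cutting the chain.* Let $Z^*$ agree with $Z_q$ on the rows $(j_q,j_q+1)$ and $(j_q+1,j_q)$, and vanish elsewhere. Define $X'_t=X_t$ for $t\le r$, and $X'_t=X_r-Z^*$ for $t>r$. By (4.5), $D^T(X_r-Z^*)=0$. So $X'$ is admissible, and $P_tX'_t=0$ for $t>r$. By (4.2) and (4.6),

$$\mathcal N_a(X)-\mathcal N_a(X')\ge\mathcal N_{r+1}(X)-\|Z_q\|^2\ge\tfrac12\mathcal N_{r+1}(X)-2\theta^2 .$$

The differences $\Delta'$ of $X'$ equal $\Delta_t$ for $t\le r$, equal $-Z^*$ at $t=r+1$, and vanish afterwards. By (4.6), up to an error of norm at most $\theta$, they arise from $\Delta$ by a contraction in each group. Thus $\|(J,\Delta')\|\le5$ and $\bar H(J,\Delta')\ge\bar H(J,\Delta)-\theta$. By (4.4), the right side of (4.3) is at most $14\theta$. Therefore

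$$\|P_bU_b^TA\|^2\le\mathcal N_{r+1}(X)\le30\theta .$$

*The rest of the chain.* Let $A''=\sum_{t>b}U_tU_t^TA$. Given $U_0,\dots,U_b$, the matrix $A$ is fixed, $\|A''\|$ is 1-Lipschitz in the remaining vectors, and $\mathbb E\|A''\|^2\le2T/N\le\theta$. By (4.1), $\|A''\|\le2\sqrt\theta$ except with probability $e^{-cN\theta}$.

Finally, $(K_T-\bar K_b)(A-A'')=-U_{b+1}P_bU_b^TA$, and $\|K_T-\bar K_b\|_2\le4$ by (2.4). Hence

$$\|(K_T-\bar K_b)A\|\le\sqrt{30\theta}+8\sqrt\theta\le\delta L .\qquad\square$$

**Theorem 4.2.** *For each $m\ge3$ there are constants $c_m,C'_m>0$ with the following property. Put $\kappa=L/(\beta\epsilon)$, and suppose $l\ge C'_m\delta^{-5}(\kappa+L^2+\log N_P)$. Consider a randomized reduction that makes at most $N_P$ calls of width at most $m-2$ per round. If it succeeds with probability at least $1/2$ for every instance and every $\delta$-accurate solver, then its worst-case number of rounds is at least*

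$$\Big\lfloor\frac{c_m\sqrt\kappa}{\log l\,\log(1/\delta)}\Big\rfloor .$$

*Proof.* Take $\Gamma=12\log l$, $\Lambda=L/8$ and $T=\lfloor\Gamma^{-1}\sqrt{\kappa/(51200\nu)}\rfloor$. We may assume $T\ge1$, since otherwise the bound is zero for small $c_m$. For large $C'_m$ we have $N\ge2L\sqrt\kappa$, so (2.5) holds.

Suppose the reduction always uses fewer than $T/w$ rounds. Consider the run in which round $j$ is answered exactly for $\bar K_{jw}$. Given the reduction's random bits, the calls of round $j$ depend only on $U_0,\dots,U_{(j-1)w}$. The output $\hat\alpha$, which we may assume feasible, depends only on $U_0,\dots,U_{T-1}$. For large $C'_m$, each of the following events has probability at least $0.9$.

1. *All answers are $\delta$-accurate for $K_T$.* Apply Lemma 4.1 to each of the at most $N_PT$ calls.
2. *The frame is $\Gamma$-flat.* For scalars with $\sum c_t^2=1$, the vector $\sum c_tu_t$ is uniform on the unit sphere orthogonal to $u_0$. So a given entry exceeds $\sqrt{\Gamma/N}$ in modulus with probability at most $2e^{-\Gamma/4}$. Flatness follows from at most $l(m+1+T)\le l^2$ such estimates.
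3. *$\Lambda\|U_T^T\hat\alpha\|^2<2\epsilon\beta l$.* This follows from Markov's inequality and $\mathbb E\|U_T^T\hat\alpha\|^2\le2l/(N-T)$.

By averaging, there is a flat frame for which events 1 and 3 hold together with probability at least $0.7$ over the random bits. On this instance, let the solver return the above answers whenever they are $\delta$-accurate, and exact answers for $K_T$ otherwise. By Lemma 2.2, the reduction fails with probability at least $0.7$. So at least $T/w$ rounds are needed. □

For $\delta\le1/(12\kappa)$ and $N_P\ge m$, this bound is tight up to the two logarithms. Nesterov's method keeps its $O(1/k^2)$ error bound, up to an additive $3\delta'$, if every gradient error has inner product at most $\delta'$ with every difference of feasible points [8]. One round of $m$ products gives such a gradient with $\delta'=2\delta Ll$. Hence $O(\sqrt\kappa)$ rounds suffice.

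## 5 Conclusions

For every $m\ge3$, Crammer and Singer's model cannot be trained by a short sequence of machines with fewer classes on the same kernel. For deterministic reductions and fixed $m$, the number of subproblems has been determined up to a constant factor, and products with the kernel matrix already attain it. With solvers of finite accuracy and enough samples, randomization and even a very large number of processors save only logarithmic factors in the number of rounds.

Two cases are not covered. One is that of randomized reductions with an exact solver. The other is a prescribed nonlinear kernel such as the Gaussian kernel, since our matrices are constructed as linear kernels of data in the unit ball.
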